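# A Distribution-Free Guarantee with the Optimal Constant for Random Hypothesis Subspace Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Hypothesis Subspace Sampling (RHSS) fits $n$ labels by least squares over the span of $k$ random hypotheses. The guarantee of Cao & Lan (2022) makes a sub-Gaussian assumption and a uniformity assumption, and needs $k$ exponential in $n$. We prove a guarantee that makes no assumption on the sampling distribution and holds for all targets at once. With high probability, the regularized second moment matrix of the sampled hypotheses dominates that of a reweighted distribution within Hellinger distance about $\sqrt{d/k}$, where $d$ is an effective dimension. There is no logarithm of the dimension, and the leading constant one is optimal. It follows that slightly more than $d/\beta$ hypotheses fit every target of depth $\beta$, with failure probability $e^{-\Omega(\beta k)}$. The same method extends the leverage score bound for random features below its logarithmic threshold.

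## 1. Introduction

Many randomized learners draw a collection of models and optimize only their linear combination. Cao & Lan (2022) formalized this as RHSS and applied it to kernel machines, networks and trees. Their main result, Theorem 4.6 of their paper, bounds the probability that the training error exceeds a tolerance.

That theorem has two limitations. It assumes that the sampled predictions are sub-Gaussian and spread uniformly over a covering of a Grassmannian. Its error also decays only like $k^{-2/(n-1)}$, whereas RHSS is meant for $k\ll n$. Sharper bounds are available from the theories of random features and random matrices, but these impose conditions of their own or lose constant and logarithmic factors in $k$.

Our main contribution is a guarantee for every sampling distribution (Theorem 4.4). An arbitrary distribution can hide useful hypotheses in a set that the sample misses, so part of it must be discounted. We determine how much. A Hellinger distance of

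$$(1+\eta)\sqrt{d/k}+10\sqrt{\log(e/\delta)/(\eta k)}$$

suffices with probability $1-\delta$, for any $\eta\in(0,1]$. The factor $1+\eta$ cannot be replaced by a constant below one.

For the training error, this replaces the exponentially small rate in the failure probability of Cao & Lan by the *depth* of the target, and it gives the optimal threshold for $k$ (Corollary 4.5 and Proposition 4.6). When leverage scores are bounded, we show that much less has to be discounted (Theorem 4.7). That result contains the approximation bound of Bach (2017) up to constants.

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 gives the analysis, Section 5 applies it to three families of distributions, and Section 6 concludes.

## 2. Related Work

### 2.1. Random Features

Rahimi & Recht (2008) approximate a fixed bounded mixture of bounded features with squared error $O(1/k)$. If the ridge leverage scores at level $\lambda$ are at most $N$, Bach (2017) obtains squared error $O(\lambda)$ for all mixtures with weights of unit $L_2$ norm, once $k\gtrsim N\log(N/\delta)$. Related bounds are due to Avron et al. (2017) and Rudi & Rosasco (2017). Neumayer et al. (2026) obtain positive quadrature weights with logarithmic oversampling.

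These results need bounded features or an adapted sampling density. Theorem 4.4 needs neither. Under bounded leverage, Theorem 4.7 applies already for $k\gtrsim N$.

### 2.2. Smallest Singular Values

Sample covariance matrices can be bounded below under moment or small-ball conditions (Srivastava & Vershynin, 2013; Yaskov, 2014; 2016; Oliveira, 2016; Mourtada, 2022). Theorem 2.1 of Koltchinskii & Mendelson (2015) treats general function classes with small-ball probability $\beta$, and fails with probability at most $2e^{-\beta^2k/8}$.

Our matrix inequality holds before any such condition is imposed. Bounds of this kind follow from it in a few lines, with an effective dimension, an exponent linear in $\beta$ and a sharp threshold.

### 2.3. Depth

Hayakawa et al. (2023) show that about $3n/\beta$ independent vectors in $\mathbb R^n$ suffice to capture a point of Tukey depth $\beta$ in their convex hull. For linear spans, counting rank increases gives the threshold $n/\beta$. Both bounds require $k\ge n$. We use a depth with a margin, which allows $n$ to be replaced by an effective dimension at no loss in the leading constant.

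### 2.4. Reweighting

The closest statement we know to Theorem 4.4 is due to Cohen et al. (2015). They show that uniform row sampling spectrally approximates a matrix after a few rows are downweighted. With $k$ samples in dimension $n$, the affected fraction of rows is $O(n\log n/k)$. For the lower spectral bound, which is the side that RHSS needs, we remove the logarithm and find the optimal constant.

Our proof borrows several ideas. Barrier arguments with rank-one updates come from Batson et al. (2012) and Srivastava & Vershynin (2013). Leave-one-out trace identities are used by Cohen et al. (2015) and Mourtada (2022). Equation (5) below resembles the scatter equation of Maronna (1976). Conditioning on the bad event and bounding relative entropy follows Marton (1986).

## 3. The RHSS Setting

Let $\tilde h\in\mathbb R^n$ list the predictions of a random hypothesis on the training inputs, and let $\tilde y$ list the labels. Put $X=\tilde h/\sqrt n$ and $y=\tilde y/\sqrt n$, and let $D$ be the law of $X$. RHSS draws independent copies $X_1,\dots,X_k$ and returns the least squares combination $f$. Its mean squared training error is

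$$er_n(f)=\operatorname{dist}\big(y,\operatorname{span}\{X_1,\dots,X_k\}\big)^2.$$

Write $\hat\Sigma=k^{-1}\sum_iX_iX_i^T$, and $\Sigma=\mathbb EXX^T$ when this is finite. If $er_n(f)>0$, the normalized residual $u$ satisfies

$$\|u\|=1,\qquad \hat\Sigma u=0,\qquad \langle u,y\rangle=\sqrt{er_n(f)}.\tag{1}$$

In this notation, the bound stated by Cao & Lan under their assumptions is

$$\Pr\{er_n(f)>\varepsilon\}\le 2e^{-b(\sqrt k-a\sqrt n)^2}+e^{-k(\vartheta/c)^{n-1}},\qquad \vartheta=\frac{\sqrt\varepsilon}{2\|y\|},\tag{2}$$

for certain constants $a,b,c$. Elsewhere, $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 4. Theoretical Analysis

We first give the definitions and three lemmas, which are proved in the appendix. We then prove the main theorem and discuss its consequences.

### 4.1. Preliminaries

Define the *effective dimension* by $d(0)=n$ and, for $\lambda>0$,

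$$d(\lambda)=\min_{T\in\mathbb R^{n\times n}}\Big\{\|T\|_F^2+\mathbb E\min\big(k,\|X-TX\|^2/\lambda\big)\Big\}.\tag{3}$$

No moments are needed, and $T=I$ gives $d(\lambda)\le n$. If $\Sigma$ is finite, then $T=\Sigma(\Sigma+\lambda I)^{-1}$ gives

$$d(\lambda)\le d_\lambda:=\operatorname{tr}\Sigma(\Sigma+\lambda I)^{-1},$$

the usual degrees of freedom.

The *depth* of a target at tolerance $\varepsilon\ge0$ and margin $\gamma\ge0$ is

$$\beta(y;\varepsilon,\gamma)=\inf\big\{\Pr(|\langle u,X\rangle|>\gamma):\ \|u\|=1,\ \langle u,y\rangle>\sqrt\varepsilon\big\},\tag{4}$$

with $\inf\emptyset=1$. It measures how often a hypothesis correlates with a direction in which the target is large. No single hypothesis has to be close to the target.

A *weight* is a Borel function $v:\mathbb R^n\to[0,1]$. Let $\|\cdot\|_D$ be the norm of $L_2(D)$, so that $\|1-v\|_D$ is the Hellinger distance between the measures $D$ and $v^2D$. Put $\Sigma_v=\mathbb E[v(X)^2XX^T]$. The notation $\Sigma_v\preceq M$ includes the requirement that $\Sigma_v$ be finite. For $M\succeq0$ let

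$$R(M)=\inf\{\|1-v\|_D:\ \Sigma_v\preceq M\}.$$

**Lemma 4.1.** *The infimum is attained. The function $R$ is lower semicontinuous and nonincreasing in the Loewner order, and $R^2$ is convex.*

The next lemma constructs our weights. Let $\phi(s)=s/(1+s)$.

**Lemma 4.2.** *Fix $\kappa>0$. For each $A\succ0$ there is a unique $Z=Z(A)\succ0$, continuous in $A$, such that*

$$Z^{-1}+\kappa\,\mathbb E\frac{XX^T}{(1+X^TZX)^2}=A.\tag{5}$$

*Put $\varphi_A(x)=\phi(x^TZx)$. Then:*

*(i) $\kappa\Sigma_{1-\varphi_A}\preceq A$, $\ Z\succeq A^{-1}$, and $\operatorname{tr}(ZA)=n+\kappa\mathbb E[\varphi_A(X)-\varphi_A(X)^2]$.*

*(ii) $\xi^TZ(A+\xi\xi^T)\,\xi\ge\varphi_A(\xi)$ for every $\xi\in\mathbb R^n$.*

The last lemma lets us use leave-one-out arguments inside a rare event.

**Lemma 4.3.** *Let $Q$ be the law of $(X_1,\dots,X_k)$ conditioned on a permutation-invariant event of probability at least $e^{-t}$. Under $Q$, let $X\sim D$ be a further independent draw. Let $g$ be a $[0,1]$-valued function that may depend measurably on $X_1,\dots,X_{j-1}$, and put $t_j=t/(k-j+1)$. Then:*

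*(i) $\mathbb E_Qg(X_j)\ge\mathbb E_Qg(X)-\sqrt{2t_j\,\mathbb E_Qg(X)^2}$.*

*(ii) $\big|\sqrt{\mathbb E_Qg(X_j)}-\sqrt{\mathbb E_Qg(X)}\big|\le\sqrt{t_j}$.*

### 4.2. The Main Guarantee

**Theorem 4.4.** *Let $D$ be any distribution on $\mathbb R^n$. Let $\lambda\ge0$, $\eta\in(0,1]$, $\delta\in(0,1)$, and*

$$\rho=(1+\eta)\sqrt{\frac{d(\lambda)}k}+10\sqrt{\frac{\log(e/\delta)}{\eta k}}.$$

*With probability at least $1-\delta$ there is a weight $v$ such that*

$$\|1-v\|_D\le\rho\qquad\text{and}\qquad\Sigma_v\preceq\hat\Sigma+\lambda I.\tag{6}$$

*On this event, the following hold for all targets $y$ simultaneously.*

*(a) For every $w\in L_2(D)$,*

$$\sqrt{er_n(f)}\le\big\|y-\mathbb E[w(X)v(X)X]\big\|+\sqrt\lambda\,\|w\|_D.$$

*(b) If $\beta=\beta(y;\varepsilon,\gamma)$ satisfies $\sqrt\beta>\rho$ and $\gamma(\sqrt\beta-\rho)\ge\sqrt\lambda$, then $er_n(f)\le\varepsilon$.*

The weight depends on the sample but not on the target. Neither $v$ nor $\lambda$ is used by the algorithm.

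*Proof.* There are five steps. We (i) condition on failure, (ii) bound the effective dimension of the conditioned sample, (iii) find a subsample with a good weight, (iv) pass to the full sample, and (v) deduce the error bounds.

**Step (i): Condition on failure.**

If $\rho\ge1$, then $v=0$ satisfies (6). So assume $\rho<1$, which gives $\eta k>100$. Assume for now that $\lambda>0$, and put $t=\log(1/\delta)$.

Suppose that the permutation-invariant event $\{R(\hat\Sigma+\lambda I)>\rho\}$ has probability greater than $\delta$. Let $Q$ be the conditional law given this event. It is exchangeable. Set

$$\kappa=\lceil(1-\eta/2)k\rceil,\qquad L=\lceil\sqrt{\eta k}\,\rceil,\qquad b=\sqrt{8t/(\eta k)}.$$

We use only indices $\kappa\le j\le\kappa+2L$. For these,

$$k-j+1\ge\eta k/2-2\sqrt{\eta k}-2\ge\eta k/4,$$

so $j\le k$ and $\sqrt{2t_j}\le b$. Define

$$A_j=\kappa\lambda I+\sum_{i\le j}X_iX_i^T,\qquad Z_j=Z(A_j),\qquad\varphi_j=\varphi_{A_j}.$$

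Let $a_j=\mathbb E_Q\varphi_j(X)$ and $r_j=(\mathbb E_Q\varphi_j(X)^2)^{1/2}$. Note that $r_j^2\le a_j\le r_j$.

**Step (ii): Bound the empirical dimension.**

Let $e_j=n-\kappa\lambda\operatorname{tr}A_j^{-1}$. The ridge regression formula gives

$$e_j=\min_T\Big\{\|T\|_F^2+\sum_{i\le j}\|X_i-TX_i\|^2/(\kappa\lambda)\Big\}.$$

By the Sherman–Morrison formula, adding a vector $x$ to a matrix $A\succeq\kappa\lambda I$ raises this quantity by $\kappa\lambda x^TA^{-2}x/(1+x^TA^{-1}x)\le1$.

Take $T$ optimal in (3), and put $q(x)=\min(1,\|x-Tx\|^2/(k\lambda))$. Remove the vectors whose summand exceeds one, and add them back one at a time. This gives

$$e_j\le\|T\|_F^2+\frac k\kappa\sum_{i\le j}q(X_i).$$

Lemma 4.3(ii) at index $1$ shows that $k\mathbb E_Qq(X_1)\le(\sqrt{k\mathbb Eq(X)}+\sqrt t)^2$. Since $Q$ is exchangeable, $j\ge\kappa$ and $d(\lambda)=\|T\|_F^2+k\mathbb Eq(X)$, we obtain

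$$\frac{\mathbb E_Qe_j}j\le\Delta^2,\qquad\text{where }\Delta=\frac{\sqrt{d(\lambda)}+\sqrt t}{\sqrt\kappa}.\tag{7}$$

**Step (iii): Find a good subsample.**

Let $j>\kappa$. By Lemma 4.2(i),

$$\sum_{i\le j}X_i^TZ_jX_i=\operatorname{tr}(Z_jA_j)-\kappa\lambda\operatorname{tr}Z_j\le e_j+\kappa\int(\varphi_j-\varphi_j^2)\,dD.$$

The $j$ terms on the left have equal expectations under $Q$. By Lemma 4.2(ii), the last of them is at least $\varphi_{j-1}(X_j)$. Dividing by $j$ and using (7) gives

$$\mathbb E_Q\varphi_{j-1}(X_j)\le\Delta^2+a_j-r_j^2.$$

Put $p_j=a_j-br_j$. The left side is nonnegative, and by Lemma 4.3(i) it is at least $p_{j-1}$. Hence

$$p_j\ge\max(p_{j-1},0)+r_j^2-br_j-\Delta^2.\tag{8}$$

Let $r_*=b+\Delta$. We claim that some $j\in(\kappa,\kappa+2L]$ satisfies

$$r_j\le r_*+1/L.\tag{9}$$

Suppose not. Then $r_j\ge\Delta$ throughout this range, so $r_j^2-br_j-\Delta^2\ge r_j(r_j-r_*)>0$. The first $L$ applications of (8) give $p_{\kappa+L}\ge r_*+1/L$.

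For $j\ge\kappa+L$ put $s_j=p_j-r_*$. This sequence increases and is at least $1/L$. Since $r_j\ge p_j$, each of the next $L$ applications gives

$$s_j-s_{j-1}\ge r_j(r_j-r_*)\ge s_j^2\ge s_js_{j-1}.$$

Thus $1/s_j\le1/s_{j-1}-1$. It follows that $1/s_{\kappa+2L}\le L-L=0$, which is impossible. This proves (9).

**Step (iv): Pass to the full sample.**

Fix $j$ as in (9), and let $\hat\Sigma_j=j^{-1}\sum_{i\le j}X_iX_i^T$. By Lemma 4.2(i), the weight $v=\sqrt{\kappa/j}\,(1-\varphi_j)$ satisfies $\Sigma_v\preceq A_j/j\preceq\hat\Sigma_j+\lambda I$. Since $1-\sqrt{\kappa/j}\le L/\kappa$,

$$R(\hat\Sigma_j+\lambda I)\le\|\varphi_j\|_D+L/\kappa.$$

The matrix $\hat\Sigma$ is the average of the sample matrices of all $j$-element subsamples. Convexity of $R^2$, exchangeability and Minkowski's inequality therefore give

$$\rho<\big(\mathbb E_QR(\hat\Sigma+\lambda I)^2\big)^{1/2}\le r_j+\frac L\kappa\le\Delta+b+\frac1L+\frac L\kappa.$$

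Our choice of parameters ensures that

$$\sqrt{\frac{d(\lambda)}\kappa}\le(1+\eta)\sqrt{\frac{d(\lambda)}k},\qquad\sqrt{\frac t\kappa}+b\le5\sqrt{\frac t{\eta k}},\qquad\frac1L+\frac L\kappa\le\frac4{\sqrt{\eta k}}.$$

These three bounds sum to less than $\rho$, a contradiction. With Lemma 4.1, this proves (6) for $\lambda>0$.

For $\lambda=0$, each event $\{R(\hat\Sigma+\lambda'I)>\rho\}$ with $\lambda'>0$ has probability at most $\delta$, because $d(\lambda')\le n$. By Lemma 4.1, these events increase to $\{R(\hat\Sigma)>\rho\}$ as $\lambda'\downarrow0$.

**Step (v): Bound the training error.**

Suppose $er_n(f)>0$, and let $u$ be as in (1). By (6), $\|v\langle u,\cdot\rangle\|_D\le\sqrt\lambda$. Part (a) follows by applying Cauchy–Schwarz to both terms of

$$\langle u,y\rangle=\langle u,y-\mathbb E[wvX]\rangle+\mathbb E[wv\langle u,X\rangle].$$

For (b), the triangle inequality shows that every Borel set $F$ satisfies

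$$\|v1_F\|_D\ge\sqrt{D(F)}-\rho.\tag{10}$$

If $er_n(f)>\varepsilon$, then $F=\{x:|\langle u,x\rangle|>\gamma\}$ has $D(F)\ge\beta$. Hence $\|v\langle u,\cdot\rangle\|_D>\gamma(\sqrt\beta-\rho)\ge\sqrt\lambda$, a contradiction. □

#### 4.2.1. Implications of Theorem 4.4

We first put the guarantee in the form of (2).

**Corollary 4.5.** *Let $D$ be arbitrary. Let $\beta\in(0,1]$, $\gamma\ge0$ and $\theta\in(0,1)$, and suppose*

$$k\ge\frac{d(\theta^2\gamma^2\beta/9)}{(1-\theta)^2\,\beta}.$$

*With probability at least $1-\exp(1-\theta^3\beta k/2700)$, we have $er_n(f)\le\varepsilon$ for all $y$ and $\varepsilon$ with $\beta(y;\varepsilon,\gamma)\ge\beta$.*

*Proof.* Take $\lambda=\theta^2\gamma^2\beta/9$ and $\eta=\theta/3$. Let $\delta$ be the stated failure probability, which we may assume is below one. The two terms of $\rho$ are at most $(1-2\theta/3)\sqrt\beta$ and $\theta\sqrt\beta/3$. Theorem 4.4(b) applies. □

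The exponent no longer involves $n$. For a positive margin, the threshold need not involve it either. For example, if the $i$th eigenvalue of $\Sigma$ is at most $i^{-2s}$ with $s>1/2$, then $k$ of order $\gamma^{-1/s}\beta^{-1-1/(2s)}$ suffices for every $n$. By comparison, the theorem of Koltchinskii & Mendelson with the Rademacher bound $\sqrt{\operatorname{tr}\Sigma/k}$ asks for $k\gtrsim\operatorname{tr}\Sigma/(\gamma\beta)^2$. For fixed $\theta$, our threshold is never of larger order, because $d(\lambda)\le\operatorname{tr}\Sigma/\lambda$.

Both the order of the exponent and the constant in the threshold are optimal.

**Proposition 4.6.** *(i) For all $D$, $y$ and $\varepsilon$,*

$$\Pr\{er_n(f)>\varepsilon\}\ge(1-\beta(y;\varepsilon,0))^k.$$

*(ii) Fix $\beta\in(0,1]$ and $\theta\in(0,1)$. Let $X$ be standard Gaussian on an $m$-dimensional subspace $V$ with probability $\beta$, and zero otherwise. Let $y\in V$ be a unit vector. Then $d(\lambda)\le m$ for $\lambda>0$, and $\beta(y;\theta/2,\gamma)\to\beta$ as $\gamma\downarrow0$, uniformly in $m$ and $n$. Yet for $k=\lfloor(1-\theta)m/\beta\rfloor$, the error $er_n(f)$ tends to $\theta$ in probability as $m\to\infty$.*

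*Proof.* (i) If all draws are orthogonal to a vector $u$ admissible in (4), then $er_n(f)\ge\langle u,y\rangle^2>\varepsilon$. Take the supremum of the probability of this event over $u$.

(ii) In (3), take $T$ to be the projection onto $V$. An admissible $u$ has a projection onto $V$ of length greater than $\sqrt{\theta/2}$. So the depth lies between $\beta\Pr(\sqrt{\theta/2}\,|g|>\gamma)$ and $\beta$, where $g$ is standard normal.

The number $m'$ of nonzero draws satisfies $m'/m\to1-\theta$ in probability. Given $0<m'<m$, the span is a uniformly random $m'$-dimensional subspace of $V$. The error then has the law $\mathrm{Beta}((m-m')/2,m'/2)$, which concentrates at $\theta$. □

Suppose Theorem 4.4 held with a constant below one in place of $1+\eta$, and any fixed constant in its second term. Part (b) would then contradict Proposition 4.6(ii) for small $\theta$, $\gamma$ and $\lambda$. This optimality is among bounds valid for all distributions. A particular distribution may do better.

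#### 4.2.2. Extension to Bounded Leverage

Theorem 4.4 discounts a mass of order $d(\lambda)/k$. Under the leverage condition used for random features, this term gains an exponentially small factor. The proof is in Appendix D.

**Theorem 4.7.** *Let $\Sigma$ be finite, $\lambda>0$ and $N\ge1$. Suppose that $X^T(\Sigma+\lambda I)^{-1}X\le N$ almost surely and $k\ge CN$. With probability at least $1-\delta$ there is a Borel set $B$ such that*

$$D(B)\le C\,\frac{d_\lambda e^{-ck/N}+\log(e/\delta)}k,\qquad\mathbb E[1_{X\notin B}XX^T]\preceq C(\hat\Sigma+\lambda I).$$

As in Step (v), all $y$ and $w\in L_2(D)$ then satisfy

$$\sqrt{er_n(f)}\le\|y-\mathbb E[w(X)1_{X\notin B}X]\|+\sqrt{C\lambda}\,\|w\|_D.$$

Note that $d_\lambda\le N$. So if $k$ is a sufficiently large multiple of $N\log(eN/\delta)$, then $D(B)\le1/(2N)$ and $\mathbb E[1_{X\in B}XX^T]\preceq(\Sigma+\lambda I)/2$. The set $B$ can then be dropped after enlarging $C$, which recovers the approximation bound of Bach (2017) up to constants. Theorem 4.7 also covers the range $N\lesssim k\lesssim N\log N$, where that bound does not apply at level $\lambda$.

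## 5. Applications

We consider three families of sampling distributions. The last two show that either assumption of Cao & Lan is enough on its own.

### 5.1. Small-Ball Hypotheses

Suppose $\Sigma$ is finite and $\Pr\{|\langle u,X\rangle|\ge\tau\sqrt{u^T\Sigma u}\}\ge\beta$ for all $u$. If $\rho<\sqrt\beta$, then (6) and (10) give

$$\hat\Sigma+\lambda I\succeq\sigma\Sigma,\qquad\sigma=\tau^2(\sqrt\beta-\rho)^2.$$

The residual in (1) then has $u^T(\sigma\Sigma+\lambda I)u\le2\lambda$. For $\lambda>0$, Cauchy–Schwarz yields

$$er_n(f)\le2\lambda\,y^T(\sigma\Sigma+\lambda I)^{-1}y\qquad\text{for all }y.\tag{11}$$

### 5.2. Sub-Gaussian Hypotheses

Suppose $\mathbb E\langle u,X\rangle^4\le K^2(u^T\Sigma u)^2$ for all $u$. The sub-Gaussian assumption of Cao & Lan implies this, with $K$ depending only on the sub-Gaussian norm of $\Sigma^{-1/2}X$.

Since $1-v^2\le2(1-v)$, Cauchy–Schwarz gives $\Sigma_v\succeq(1-2K\rho)\Sigma$. At $\lambda=0$, this recovers the theorem of Oliveira (2016) up to constants.

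For $\lambda>0$ and $k\ge CK^2d(\lambda)$, we obtain (11) with $\sigma=1/2$, with probability at least $1-e^{1-ck/K^2}$. If $\Sigma$ is invertible and $k\ge CK^2n$, the training error is zero with the same probability. No covering assumption is used.

### 5.3. Hypotheses Uniform on a Covering

Let $n\ge4$ and $\vartheta\le1/4$. Measure the distance between the lines through unit vectors $x$ and $x'$ by $\min_\pm\|x\pm x'\|$, and take a smallest covering of all lines by $N_\vartheta$ balls of radius $\vartheta$. The proof of (2) uses the uniformity assumption in the following form: $X$ spans a line, and this line lies in each ball with probability $1/N_\vartheta$. Overlaps between balls then have probability zero.

Böröczky & Wintsche (2003) show that for $p\ge3$, the sphere $S^p$ can be covered by caps of any given acute radius so that no point is covered more than $400p\log p$ times. Hence $N_\vartheta\mu\le800n\log n$, where $\mu$ is the uniform measure of one ball.

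Fix a unit vector $u$. A ball that contains a line in $u^\perp$ lies in the slab $|\langle u,x\rangle|\le2\vartheta$. The other balls therefore cover the complement of the slab. Comparing a cap with its base shows that this complement has measure at least

$$cn^{-1/2}(1-4\vartheta^2)^{(n-1)/2}\ge cn^{-1/2}e^{-3n\vartheta^2}.$$

Dividing by $N_\vartheta\mu$ gives

$$\Pr\{\langle u,X\rangle\ne0\}\ge\beta_0:=\frac{c\,e^{-3n\vartheta^2}}{n^{3/2}\log n}.$$

By Corollary 4.5 with $\gamma=0$ and $\theta=1/2$, once $k\ge4n/\beta_0$ every target is fitted exactly with probability at least $1-e^{1-c\beta_0k}$. This zero-margin conclusion can also be reached by counting rank increases. For $\vartheta\le n^{-1/2}$, polynomially many hypotheses thus suffice, whereas (2) requires $k\gtrsim(c/\vartheta)^{n-1}$.

## 6. Conclusion

We have bounded the training error of RHSS for an arbitrary sampling distribution and all targets at once. The sample represents the distribution up to a reweighting of Hellinger size about $\sqrt{d/k}$, with optimal leading constant. This gives the threshold $d/\beta$ for targets of depth $\beta$, and a failure exponent of the optimal order $\beta k$. We have not determined the best dependence on $\eta$ in the confidence term.

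## A. Proof of Lemma 4.1

The weights form a convex, weakly compact subset of $L_2(D)$. On this set, the maps $v\mapsto\|1-v\|_D$ and $v\mapsto\mathbb E[v^2\langle u,X\rangle^2]$ are convex and lower semicontinuous in norm, the second by Fatou's lemma. They are therefore weakly lower semicontinuous.

Suppose $M_i\to M$ and $\Sigma_{v_i}\preceq M_i$. Along a subsequence realizing $\liminf_i\|1-v_i\|_D$, take a weak limit point $v$. Then $\Sigma_v\preceq M$ and $\|1-v\|_D\le\liminf_i\|1-v_i\|_D$. This proves attainment and lower semicontinuity.

Monotonicity is immediate. Convexity of $R^2$ holds because $\Sigma_v$ is linear in $\omega=v^2$, and $(1-\sqrt\omega)^2$ is convex in $\omega$. □

## B. Proof of Lemma 4.2

On positive definite matrices, consider

$$Z\mapsto\log\det Z-\operatorname{tr}(AZ)+\kappa\mathbb E\phi(X^TZX).$$

This function is strictly concave, and it is jointly continuous in $(A,Z)$. Its last term is bounded, so it tends to $-\infty$ when an eigenvalue of $Z$ tends to $0$ or $\infty$, locally uniformly in $A$. It thus has a unique maximizer, which is continuous in $A$.

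We may differentiate under the expectation, since $\|x\|^2/(1+x^TZx)^2\le\|Z^{-1}\|$. The stationarity equation is (5).

Since $1-\varphi_A(x)=1/(1+x^TZx)$, equation (5) reads $Z^{-1}+\kappa\Sigma_{1-\varphi_A}=A$. This gives the two inequalities in (i). For the identity, multiply by $Z$, take the trace, and use $s/(1+s)^2=\phi(s)-\phi(s)^2$.

For (ii), assume $\xi\ne0$ and let $Z'=Z(A+\xi\xi^T)$. Put $s=\xi^TZ\xi$, $s'=\xi^TZ'\xi$, $z=X^TZX$ and $z'=X^TZ'X$. Subtract the two instances of (5), multiply by $Z-Z'$, and take the trace:

$$s-s'=\operatorname{tr}\big[(Z-Z')(Z'^{-1}-Z^{-1})\big]+\kappa\mathbb E\big[(z-z')\big((1+z')^{-2}-(1+z)^{-2}\big)\big].$$

The expectation is nonnegative. The trace equals $\sum_i(\mu_i+\mu_i^{-1}-2)$, where the $\mu_i$ are the eigenvalues of $Z^{-1/2}Z'Z^{-1/2}$.

The ratio $s'/s$ lies between the smallest and largest $\mu_i$, and $\mu+\mu^{-1}-2$ is convex and nonnegative for $\mu>0$. Therefore

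$$s-s'\ge\frac{s'}s+\frac s{s'}-2=\frac{(s-s')^2}{ss'}.$$

So $0\le s-s'\le ss'$, which gives $s'\ge s/(1+s)$. □

## C. Proof of Lemma 4.3

Let $\mu_j$ and $\nu_j$ be the laws under $Q$ of $(X_1,\dots,X_{j-1},X_j)$ and $(X_1,\dots,X_{j-1},X)$. Put $c_j=\mathrm{KL}(\mu_j\|\nu_j)$. The chain rule gives

$$\sum_{j=1}^kc_j=\mathrm{KL}(Q\|D^{\otimes k})\le t.$$

By exchangeability, deleting the first coordinate sends $(\mu_{j+1},\nu_{j+1})$ to $(\mu_j,\nu_j)$. The data processing inequality gives $c_j\le c_{j+1}$. Hence $c_j\le t_j$.

For $s>0$, the variational formula for relative entropy and the bound $e^{-x}\le1-x+x^2/2$ for $x\ge0$ give

$$-s\mathbb E_{\mu_j}g\le t_j+\log\mathbb E_{\nu_j}e^{-sg}\le t_j-s\mathbb E_{\nu_j}g+\tfrac12s^2\mathbb E_{\nu_j}g^2.$$

Optimizing over $s$ proves (i).

For (ii), let $p=d\mu_j/d\nu_j$. By the triangle inequality in $L_2(\nu_j)$, the difference in (ii) is at most $\|\sqrt g(\sqrt p-1)\|\le\|\sqrt p-1\|$. The squared Hellinger distance $\|\sqrt p-1\|^2$ is at most $c_j$. □

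## D. Proof of Theorem 4.7

The first half of the sample will handle all but a few directions. The following lemma lets the second half handle the rest, at a cost proportional to their number.

**Lemma D.1.** *Let $Y=(U,W)$ be a random vector with $U\in\mathbb R^m$, $\|W\|^2\le k$ almost surely, and $\mathbb EWW^T\preceq I$. Let $Y_1,\dots,Y_k$ be independent copies, with $k\ge8$, and let $\zeta,t>0$. With probability at least $1-e^{-t}$ there is a set $B$ with $\Pr(U\in B)\le C(m+t+1)/k$ such that, for all vectors $a,b$,*

$$\mathbb E[1_{U\notin B}\langle a,U\rangle^2]\le C\Big(\frac1k\sum_i(\langle a,U_i\rangle+\langle b,W_i\rangle)^2+\|b\|^2+\zeta\|a\|^2\Big).$$

*Proof.* The case $m=0$ is trivial. Otherwise we eliminate $W$ by ridge regression. Put

$$G_j=kI+\sum_{i\le j}W_iW_i^T,\qquad J_j=\Big(\sum_{i\le j}U_iW_i^T\Big)G_j^{-1},\qquad\pi_j(Y)=U-J_jW,$$

$$A_j=k\zeta I+kJ_jJ_j^T+\sum_{i\le j}\pi_j(Y_i)\pi_j(Y_i)^T.$$

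Then

$$a^TA_ja=k\zeta\|a\|^2+\min_b\Big\{k\|b\|^2+\sum_{i\le j}(\langle a,U_i\rangle+\langle b,W_i\rangle)^2\Big\}.\tag{12}$$

With $\ell=W_j^TG_{j-1}^{-1}W_j\le1$, the recursive least squares identities read

$$A_j=A_{j-1}+\xi\xi^T,\qquad\xi=\frac{\pi_{j-1}(Y_j)}{\sqrt{1+\ell}}=\sqrt{1+\ell}\;\pi_j(Y_j).$$

Apply Lemmas 4.1 and 4.2 to the law of $U$, with $\kappa=k/130$ and $Z_j=Z(A_j)$. Suppose that the permutation-invariant event

$$R(A_k/\kappa)^2>C_0(m+t+1)/k$$

has probability greater than $e^{-t}$, and let $Q$ be the conditional law. Put $a_j=\mathbb E_Q\phi(U^TZ_jU)$ and $g_j(Y)=\phi(\pi_j(Y)^TZ_j\pi_j(Y))$. Lemma 4.2(i) gives $\mathbb E_Q\operatorname{tr}(Z_jA_j)\le m+\kappa a_j$. Lemma 4.2(ii) gives

$$g_{j-1}(Y_j)\le2\phi(\xi^TZ_{j-1}\xi)\le2\xi^TZ_j\xi\le4\pi_j(Y_j)^TZ_j\pi_j(Y_j).$$

By exchangeability, $\mathbb E_Qg_{j-1}(Y_j)\le4(m+\kappa a_j)/j$. Lemma 4.3(ii) then gives

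$$\mathbb E_Qg_{j-1}(Y)\le8(m+\kappa a_j)/j+2t_j.$$

Next, $U=\pi_{j-1}(Y)+J_{j-1}W$, so

$$\phi(U^TZ_{j-1}U)\le2g_{j-1}(Y)+2W^TJ_{j-1}^TZ_{j-1}J_{j-1}W.$$

The mean of the last term over $W$ is at most $(2/k)\operatorname{tr}(Z_{j-1}A_{j-1})$. Combining these bounds,

$$a_{j-1}\le\frac{16}j(m+\kappa a_j)+4t_j+\frac2k(m+\kappa a_{j-1}).$$

For $k/4\le j\le3k/4$, this implies $a_{j-1}\le a_j/2+C(m+t)/k$. Iterating downward from $a_j\le1$ gives an index $j_0$ with $a_{j_0}\le C(m+t+1)/k$.

Since $A_k\succeq A_{j_0}$, Lemma 4.2(i) gives $\mathbb E_QR(A_k/\kappa)^2\le a_{j_0}$. This is a contradiction when $C_0$ is large enough.

Outside the event, take $v$ attaining $R(A_k/\kappa)$, and let $B=\{v<1/2\}$. Then $\Pr(U\in B)\le4R(A_k/\kappa)^2$ and $\mathbb E[1_{U\notin B}UU^T]\preceq4A_k/\kappa$. Equation (12) completes the proof. □

*Proof of Theorem 4.7.* Let $Y=(\Sigma+\lambda I)^{-1/2}X$ and $\Gamma=\mathbb EYY^T$. Then $\Gamma\prec I$ and $\operatorname{tr}\Gamma=d_\lambda$. Put $k'=\lfloor k/2\rfloor$, $t=\log(2/\delta)$ and

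$$M=I-\Gamma+\frac1{k'}\sum_{i\le k'}Y_iY_i^T.$$

Let $m=m(Y_1,\dots,Y_{k'})$ count the eigenvalues of $M$ below $1/4$, and let $V$ be the span of their eigenvectors.

We first bound $m$. Let $Y_i'$ equal $Y_i$ or $0$ according to independent fair coins. If a bounded function $F$ satisfies $0\le F(0)-F(Y_i)\le1$, then the inequality $e^{-x}\le1-x/2$ on $[0,1]$ gives $\log\mathbb Ee^{F(Y_i)}\le\mathbb EF(Y_i')$. By interlacing, $m$ has this property in each argument, and averaging over other arguments preserves it. Applying the inequality one argument at a time gives

$$\log\mathbb Ee^m\le\mathbb Em(Y_1',\dots,Y_{k'}').\tag{13}$$

Let $S_i=\Gamma/2-Y_i'Y_i'^T$ and $\Xi=\sum_{i\le k'}S_i$. For the thinned sample, $M$ becomes $I-\Gamma/2-\Xi/k'$. So the count on the right of (13) is at most the number of eigenvalues of $\Xi$ above $k'/4$.

Put $\psi(s)=e^s-1-s$. For independent centered symmetric matrices $S_i\preceq I$ and $s>0$, Tropp (2012) proves

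$$\mathbb E\operatorname{tr}e^{s\sum_iS_i}\le\operatorname{tr}\exp\Big(\psi(s)\sum_i\mathbb ES_i^2\Big).$$

Here $\mathbb ES_i^2\preceq N\Gamma/2$. Take $s=1/(4N)$, so that $\psi(s)\le s^2$. Put $x=k'/(32N)$, which is at least one because $k\ge CN$. As in Minsker (2017),

$$\mathbb E\operatorname{tr}\psi(s\Xi)\le\operatorname{tr}(e^{x\Gamma}-I)\le d_\lambda e^x.$$

The function $\psi$ is nonnegative, and each eigenvalue above $k'/4$ contributes at least $\psi(2x)\ge e^{2x}/2$. So the right side of (13) is at most $2d_\lambda e^{-x}$. By Markov's inequality, $m\le2d_\lambda e^{-x}+t$ with probability at least $1-\delta/2$.

Condition on the first $k'$ draws, and apply Lemma D.1 to the next $k'$. Take $U$ and $W$ to be the components of $Y$ in $V$ and $V^\perp$, and let $\zeta$ be the least eigenvalue of $I-\Gamma$. With total probability at least $1-\delta$, the resulting set $B$ has the stated measure.

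Write $u=a+b$ with $a\in V$ and $b\perp V$. Then $\|b\|^2\le4u^TMu$ and $\zeta\|a\|^2\le u^TMu$. Consequently,

$$\mathbb E[1_{U\notin B}\langle u,Y\rangle^2]\le2\mathbb E[1_{U\notin B}\langle a,U\rangle^2]+2\|b\|^2\le C\,u^T\Big(I-\Gamma+\frac1k\sum_{i\le k}Y_iY_i^T\Big)u.$$

Since $I-\Gamma=\lambda(\Sigma+\lambda I)^{-1}$, conjugating by $(\Sigma+\lambda I)^{1/2}$ proves the theorem. □
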